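# DELAYS ARE NOT ADDITIVE INSTANCE BY INSTANCE UNDER GRAPH FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the learning term of a regret bound for delayed graph feedback can be lowered while the delay remains additive. For a constant delay $d$, a recent best-of-both-worlds (BoBW) algorithm has stochastic regret $\tilde O(H_G(\Delta))+O(\Delta_G d)$, where $H_G(\Delta)$ is a weighted independence number and $\Delta_G$ is at most the largest gap $\Delta_{\max}$. We show that $H_G(\Delta)$ cannot in general be replaced by the regret $R_T^A$ that a BoBW algorithm $A$ with known horizon attains on the same instance without delays. A guarantee $L R_T^A+\Gamma\Delta_{\max}d$ for all such $A$ and all undirected graphs with independence number $\alpha\ge2$ requires $L\Gamma=\Omega(\alpha)$, already for independent Bernoulli losses. For stochastic losses with independent coordinates, a black-box reduction attains $fR_T^A+(1+\alpha/f)\Delta_Gd$ for every integer $f\ge1$. For such losses, additivity therefore fails by a worst-case factor of $\Theta(\sqrt\alpha)$. We also give a directed example, and an undirected example with $\alpha=2$ and dependent coordinates. In both, up to logarithmic factors, the delay multiplies the optimal regret by $d+1$ until it reaches $H_G(\Delta)$.

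## 1 INTRODUCTION

A feedback graph specifies which losses a learner sees when it plays an action (Mannor & Shamir, 2011). Because the actions that observe an arm can have very different costs, it pays to choose carefully where to look next. Such choices depend on earlier observations, so they are exposed to delays in the feedback.

Under bandit feedback, delays are cheap on each instance. For Bernoulli losses with means bounded away from 0 and 1, every consistent algorithm asymptotically pays order $\sum_{i\ne i^*}\log T/\Delta_i$ without delays (Lai & Robbins, 1985). Schlisselberg et al. (2025) attain this order plus the average gap times the delay. Anonymous (2027) extends additivity to feedback graphs, with a BoBW algorithm whose learning term is governed by the quantity $H_G(\Delta)$ of Rouyer et al. (2022). On a graph, however, $H_G(\Delta)$ can be far above the regret attainable without delays.

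We therefore ask: *can the learning term be lowered to what a BoBW algorithm achieves without delays, while each unit of delay still costs only a gap?* Two general reductions are known. Interleaving $d+1$ copies of an algorithm multiplies its regret bound by $d+1$ (Weinberger & Ordentlich, 2002). The queue method of Joulani et al. (2013) keeps the learning term, but its delay coefficient is the sum of all $K$ gaps.

**Table 1:** Stochastic regret with constant delay $d$ on undirected graphs. Here $R_T^A$ is the regret of an undelayed algorithm $A$ on the same instance, and $\Lambda=\log(eKT)\log(eT)$. The last two rows concern independent coordinates.

| | Learning term | Delay term |
|---|---|---|
| Interleaving | $(d+1)R_T^A$ | none |
| Joulani et al. (2013) | $R_T^A$ | $d\sum_i\Delta_i$ |
| Anonymous (2027) | $O(H_G(\Delta)\Lambda)$ | $O(\Delta_Gd)$ |
| This paper, upper bound | $fR_T^A$ | $(1+\alpha/f)\Delta_Gd$ |
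| This paper, worst-case lower bound for BoBW $A$ | $LR_T^A$ | $\Omega(\alpha/L)\,\Delta_{\max}d$ |

**Approach.** We place the optimal arm in a large clique of nearly optimal arms, so that finding it by comparing means costs order $H_G(\Delta)$. Each clique arm also observes a few costly arms whose means point to another clique arm. Following these pointers leads to the optimal arm at much lower cost, but with delays every step requires a wait. A pointer is expressed only by rare events. Reading all pointers is thus much more expensive than checking that the costly arms are suboptimal, and a BoBW guarantee requires only this check.

**Contributions.** We answer the question negatively and determine the trade-off.

- We construct a Bernoulli instance, unknown only up to a graph automorphism, and find its optimal regret up to constants for every delay until this regret reaches $H_G(\Delta)$ (Theorem 1).
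- We give a reduction for independent coordinates whose delay coefficient involves a dominating set instead of all arms (Theorem 2).
- Together they show that retaining the undelayed regret up to a factor $L\le\alpha$ costs $\Theta(\alpha/L)$ gaps per unit of delay in the worst case (Corollary 3).
- With directed edges or dependent coordinates, interleaving can be optimal up to logarithmic factors (Proposition 6).

## 2 SETTING AND MAIN RESULT

The learner knows a graph $G$ on $[K]$ with all self-loops, which is undirected unless stated otherwise. The action $I_t$ incurs the loss $\ell_{t,I_t}\in[0,1]$. The losses in its closed neighborhood $N_G(I_t)$ arrive at the end of round $t+d_t$. Delays are fixed in advance, and $\sigma_{\max}=\max_{t\le T}|\{s\le t:s+d_s>t\}|$. A constant delay $d$ gives $\sigma_{\max}\le d$.

An adversarial sequence of losses is fixed in advance. A stochastic instance draws i.i.d. loss vectors and has a unique optimal arm $i^*$ and gaps $\Delta_i$. We call it a *product instance* if its coordinates are independent. The smallest positive gap is $\Delta_{\min}$. The pseudo-regret is $R_T=\max_i\mathbb E\sum_{t\le T}(\ell_{t,I_t}-\ell_{t,i})$, which equals $\mathbb E\sum_t\Delta_{I_t}$ on stochastic instances.

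**Graph quantities.** We write $\alpha$ for the independence number and $H_G(\Delta)$ for the maximum of $\sum_{i\in I}1/\Delta_i$ over independent sets $I\not\ni i^*$. Note that
$$H_G(\Delta)\ge\max\{\alpha-1,\;1/\Delta_{\min}\}.\tag{1}$$
The largest average gap of a maximal independent set is $\Delta_G\le\Delta_{\max}$. For directed graphs, $N_G$ denotes out-neighborhoods, and sets inducing acyclic subgraphs replace independent sets in the definitions of $\alpha$ and $H_G$.

**BoBW algorithms.** Given $G$, $T$ and a constant delay $d$, we call an algorithm BoBW if
$$\begin{aligned}
R_T&\le C_0\big(\sqrt{\alpha T\log(eKT)}+\sqrt{dT\log K}\big)&&\text{on every adversarial sequence},\\
R_T&\le C_0\big(H_G(\Delta)\Lambda+\Delta_{\max}d\big)&&\text{on every stochastic instance}.
\end{aligned}\tag{2}$$
Here $\Lambda=\log(eKT)\log(eT)$, and $C_0$ is a fixed, sufficiently large universal constant. We use one external result. By Theorems 1 and 5 of Anonymous (2027), for undirected and directed graphs there is an algorithm $\mathsf B$, given only $G$, that satisfies bounds of the form (2) for all $T$ and $d$. Those theorems have the smaller coefficient $\Delta_G$, and at $d=0$ they coincide with (2) up to constants.

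**Theorem 1 (Optimal regret as a function of the delay).** *There are universal constants $c,C>0$ with the following property. For all integers $a\ge1$, $w\ge16$ and $r\ge\max\{a,16\}$, there are a connected undirected graph with $\alpha=a+1$ and $K\le2arw^2$, and a family $\mathcal F$ of product Bernoulli instances on it. The instances are images of one instance under graph automorphisms, and $wr\le H_G(\Delta)\le2wr$. For every $T\ge(wr)^2$ and constant delay $d\ge0$:*

*(i) Every algorithm, even one given $\mathcal F$, $T$ and $d$, has*
$$\max_{\mathcal F}R_T\ge c\min\{r+ad/w,\ wr\}.$$

*(ii) If $d\le d^*:=w^2r/a$, some BoBW algorithm has*
$$\max_{\mathcal F}R_T\le 2r+ad/w+Ca\Lambda.$$

When $r\ge a\Lambda$, the bounds match up to constants for all $d\le d^*$. For $d^*\le d\le wr$, algorithm $\mathsf B$ is optimal on $\mathcal F$ up to a factor $O(\Lambda)$. For example, take $w\approx\sqrt\alpha$, $T=(wr)^2$ and $r\approx\alpha\Lambda$. The optimal regret is then $\tilde\Theta(\alpha)$ without delays and $\tilde\Theta(\alpha^{3/2})$ with a delay of $\tilde\Theta(\alpha)$.

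A set $S$ is dominating if every arm is observed by some action in $S$. Let $\Delta_S$ be its average gap.

**Theorem 2 (A matching reduction).** *Let $A$ be any algorithm for the undelayed problem, $S$ a dominating set, and $f\ge1$ an integer. On every product instance and for arbitrary unknown delays, Algorithm 2 with independent refills satisfies*
$$R_T\le fR_T^A+\Big(1+\frac{|S|\log(e|S|)}{f}\Big)\Delta_S\,\sigma_{\max}.$$
*For constant delays, the version with cyclic refills satisfies this bound without the factor $\log(e|S|)$.*

A maximal independent set is dominating and has $|S|\le\alpha$ and $\Delta_S\le\Delta_G$. Under full information one can take $|S|=f=1$, so the delay is additive there.

Call a pair $(L,\Gamma)$ with $L\ge1$ *achievable for $\alpha$* if the following holds. For every undirected graph with independence number $\alpha$, all $T$ and $d$, and every $A$ that is BoBW at delay zero, some algorithm with delay $d$ satisfies
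$$R_T\le LR_T^A+\Gamma\Delta_{\max}d\qquad\text{on all product instances.}$$

**Corollary 3 (The trade-off).** *For $\alpha\ge2$, every achievable pair has $L\Gamma=\Omega(\alpha)$, and every pair with $\Gamma\ge1+2\alpha/L$ is achievable. In particular, the infimum of the $L$ for which $(L,L)$ is achievable is $\Theta(\sqrt\alpha)$.*

## 3 CONSTRUCTION AND ALGORITHMS

### 3.1 THE GRAPH AND THE INSTANCES

Set
$$m=ar,\qquad \varepsilon=\frac1{wr},\qquad \theta=a\varepsilon\le\frac1{16}.$$
There are two kinds of arms.

- The *nodes* $(k,u)$, for $0\le k\le m$ and $u\in[w]$, form one clique $V$.
- The *signs* $(k,u,v)$, for $k\in[m]$ and $u,v\in[w]$, form $a$ cliques $W_1,\dots,W_a$. Each clique contains all signs for $r$ consecutive values of $k$.

The only other edges join each sign $(k,u,v)$ to the node $(k-1,u)$. The graph is connected and is covered by $a+1$ cliques. The node $(m,1)$ together with one sign from each $W_h$ is independent, so $\alpha=a+1$.

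An instance $\nu_\pi$ is indexed by permutations $\pi=(\pi_1,\dots,\pi_m)$ of $[w]$. We call $(k,u)$ a *pointer* in layer $k$, with value $\pi_k(u)$. Put $x_0=1$ and $x_k=\pi_k(x_{k-1})$. The *path pointers* are $(k,x_{k-1})$ for $k\in[m]$. Losses are independent Bernoulli variables with these means:

| Arm | Mean |
|---|---|
| node $i^*=(m,x_m)$ | $1/2-\varepsilon$ |
| other nodes | $1/2$ |
| signs $(k,u,\pi_k(u))$ | $1-\theta$ |
| other signs | $1$ |

Thus one observation of the signs $(k,u,\cdot)$ reveals $\pi_k(u)$ with probability $\theta$, and otherwise shows only ones.

Every sign has gap at least $\varepsilon+1/4$, so $wr\le H_G(\Delta)\le wr+4a\le2wr$. Let $\rho_k=\pi_k\circ\dots\circ\pi_1$, with $\rho_0$ the identity. The map
$$(k,u)\mapsto(k,\rho_k(u)),\qquad(k,u,v)\mapsto(k,\rho_{k-1}(u),\rho_k(v))$$
is an automorphism that sends the instance of identity permutations to $\nu_\pi$. We take $\mathcal F=\{\nu_\pi\}_\pi$.

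### 3.2 A GUARDED SEARCH

Following pointers may be a poor strategy outside $\mathcal F$. We protect it with a test that hands control to $\mathsf B$, in the style of Bubeck & Slivkins (2012) and Auer & Chiang (2016).

The guard takes a clique $V$, a partition of the other arms into sets $W_1,\dots,W_a$ with $1\le a\le\alpha-1$, and *probes* $j_h$ with $W_h\subseteq N_G(j_h)$. It also takes a rule that proposes an arm $u_t\in V$ using the feedback received so far.

> **Algorithm 1** (guard for a constant delay)
>
> Set $\lambda=\log(eKT^2)$, $b=512a\lambda$ and $q_t=b/(2b+t)$.
>
> 1. In round $t$, let $\xi_t=0$ with probability $1-q_t$, and otherwise draw $\xi_t$ uniformly from $[a]$. Play $u_t$ if $\xi_t=0$, and play $j_{\xi_t}$ otherwise.
> 2. When the feedback of round $s$ arrives, compute
> $$X_{s,i}=\begin{cases}\mathbf 1\{\xi_s=0\}(\ell_{s,u_s}-\ell_{s,i}),&i\in V,\\[2pt] \mathbf 1\{\xi_s=0\}\ell_{s,u_s}-\dfrac{a(1-q_s)}{q_s}\mathbf 1\{\xi_s=h\}\ell_{s,i},&i\in W_h.\end{cases}$$
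> Let $Z_{s,i}=\sum_{t\le s}X_{t,i}$ and $n_{s,i}=|\{t\le s:\xi_t=0,\ u_t\ne i\}|$.
> 3. Test whether $Z_{s,i}\le4\sqrt{\lambda n_{s,i}}$ for all $i\in V$ and $Z_{s,i}\le b/8$ for all $i\notin V$. After the first failure, run a fresh copy of $\mathsf B$.

**Lemma 4 (Guard).** *Run Algorithm 1 for a fixed number of rounds, at most $T$, on an undirected or directed graph.*

*(i) For every proposal rule, its regret satisfies bounds of the form (2) with a universal constant.*

*(ii) Consider a stochastic instance in which $i^*\in V$, the other arms of $V$ have gap $\varepsilon$, and the arms outside $V$ have gap at least $\varepsilon+1/4$. Let $n^*$ be the final value of $n_{s,i^*}$ when the test is disabled. If $\mathbb P(n^*>3\lambda\varepsilon^{-2})\le1/T$, then the regret is at most*
$$\varepsilon\,\mathbb En^*+b\log(eT)\max_h\Delta_{j_h}+2.$$

The proof is in Appendix A. On the graph of Section 3.1, let $j_h$ be any sign in $W_h$. The proposal rule has stages $k=1,\dots,m$. Stage $k$ proposes the node $(k-1,x_{k-1})$ until the feedback of one of these plays shows a zero loss on a sign $(k,x_{k-1},v)$. It then records $x_k=v$. After stage $m$, the rule always proposes $(m,x_m)$.

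### 3.3 A REDUCTION WITH SHARED QUEUES

Joulani et al. (2013) feed an undelayed algorithm from one queue per action. Our queues hold the losses of single arms, so they are shared among actions and a dominating set can refill all of them. Repeating each requested action $f$ times reduces the stock that is needed.

> **Algorithm 2** (reduction)
>
> Append every received loss of arm $i$ to a first-in, first-out queue for $i$. Repeat:
>
> 1. Ask $A$ for an action $j$ and play it for $f$ rounds.
> 2. While some arm in $N_G(j)$ has an empty queue, play one *refill* action from $S$.
> 3. Remove one loss from each queue in $N_G(j)$ and pass these losses to $A$.
>
> *Independent refills* are drawn uniformly from $S$. *Cyclic refills* run through $S$ cyclically from a uniformly random start.

## 4 ANALYSIS

### 4.1 POINTER CHASING IN BATCHES

The following is a query version of the classical pointer-chasing argument (Papadimitriou & Sipser, 1984; Nisan & Wigderson, 1993).

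**Lemma 5.** *Let $\pi_1,\dots,\pi_m$ be independent uniform permutations of $[w]$. A player requests pointer values in $B$ batches. Each batch depends on the player's own randomness and on the answers to earlier batches. Let $Q$ be the total number of requests.*

*(i) The expected number of distinct path pointers requested is at most $B+4\mathbb EQ/w$.*

*(ii) A guess made after these batches equals $x_m$ with probability at most*
$$\frac2w+\frac1m\min\Big\{\mathbb EQ,\ B+\frac{4\mathbb EQ}{w}\Big\}.$$

*Proof.* Fix the player's randomness. After each batch, additionally reveal every layer in which more than $w/2$ pointers have been requested. This affects at most $2Q/w$ layers. Between batches, each layer is then either fully revealed or has at least $w/2$ unrevealed pointers.

A given history occurs exactly when $\pi$ agrees with the values that it lists. Conditional on the history, the permutations are therefore independent, and each is uniform among those consistent with it.

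Suppose some path pointer is unrevealed. The first one, $(k,x_{k-1})$, is determined by the history, and we call it the frontier. Its value $x_k$ is uniform on at least $w/2$ elements and is independent of the later permutations, which are bijections. Hence
$$\mathbb P(x_l=u\mid\text{history})\le2/w\qquad\text{for all }l\ge k,\ u\in[w].\tag{3}$$

A path pointer is first revealed in one of three ways.

- It is requested as the frontier. This happens at most once per batch.
- It is requested in a layer beyond the frontier. By (3), this happens at most $2\mathbb EQ/w$ times in expectation.
- Its whole layer is revealed. This happens at most $2Q/w$ times.

So at most $B+4\mathbb EQ/w$ path pointers are revealed in expectation, which proves (i).

By Markov's inequality, all $m$ path pointers are revealed with probability at most $(B+4\mathbb EQ/w)/m$. This event also requires a request in every layer, so its probability is at most $\mathbb EQ/m$. Outside this event, (3) bounds the success probability of the guess. This proves (ii). ∎

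### 4.2 THE LOWER BOUND

*Proof of Theorem 1(i).* Draw $\pi$ uniformly and let $\bar R$ be the average regret. Put
$$M=\min\{r+ad/w,\ wr\},\qquad n=\lfloor M/(128\varepsilon)\rfloor.$$
Then $1\le n\le T$ and $\varepsilon n\ge M/256$. Since $ad/(w\varepsilon)=md$, we also have
$$\varepsilon^2n\le\frac1{128},\qquad n\le\frac{\max\{r/\varepsilon,\ md\}}{64}.\tag{4}$$
Suppose for a contradiction that $\bar R\le\varepsilon n/32$.

*Truncation.* Modify the algorithm so that, when it is about to exceed $\varepsilon n$ plays of signs, it plays the node $(0,1)$ forever. Write $I'_t$ for the modified actions. Each play of a sign costs at least $1/4$. The modification therefore takes effect with probability at most $4\bar R/(\varepsilon n)\le1/8$.

*Change of measure.* Let $\nu^0_\pi$ be $\nu_\pi$ with the mean of $(m,x_m)$ reset to $1/2$. The relative entropy of $n$ loss vectors under $\nu_\pi$ with respect to $\nu_\pi^0$ is at most $4\varepsilon^2n$. By Pinsker's inequality and (4), their total variation distance is at most $1/8$.

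*Simulation.* A player in Lemma 5 can simulate the modified algorithm on $\nu^0_\pi$. Node losses are fair coins. Whenever an action observes the signs $(k,u,\cdot)$, the player requests the pointer $(k,u)$ with probability $\theta$. If it does, it gives loss zero to $(k,u,\pi_k(u))$. All other observed signs get loss one.

Within a block of $d+1$ rounds, no action depends on feedback from the same block. Each block is thus one batch, and $I'_t$ for $t\le n$ depends on at most $n/(d+1)$ batches. A node observes the signs of at most one pointer, and a sign observes those of $wr$ pointers. Therefore
$$\mathbb EQ\le\theta n+\theta wr\cdot\varepsilon n=2a\varepsilon n.$$
By Lemma 5(ii) and (4), the simulated action $I'_t$ equals $(m,x_m)$ with probability at most
$$\frac2w+\min\Big\{\frac{2\varepsilon n}{r},\ \frac{n}{m(d+1)}+8\varepsilon^2n\Big\}\le\frac18+\frac18.$$

*Conclusion.* The three steps give $\mathbb P(I_t=i^*)\le1/2$ for every $t\le n$. Every other arm has gap at least $\varepsilon$, so $\bar R\ge\varepsilon n/2$, a contradiction. Hence $\bar R>\varepsilon n/32\ge2^{-13}M$. ∎

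### 4.3 THE UPPER BOUND ON THE FAMILY

*Proof of Theorem 1(ii).* Use Algorithm 1 with the proposal rule of Section 3.2. It is BoBW by Lemma 4(i).

Consider an instance in $\mathcal F$ with the test disabled. Each round of a stage reads the current pointer with conditional probability $(1-q_t)\theta\ge\theta/2$. The stage ends $d$ rounds after its first success. Hence $n^*\le md+Y$, where $Y$ is stochastically dominated by the number of $\mathrm{Bernoulli}(\theta/2)$ trials needed for $m$ successes. This gives
$$\varepsilon\,\mathbb En^*\le\varepsilon m(d+2/\theta)=ad/w+2r.$$

For the tail, we use the relations
$$md\le\varepsilon^{-2},\qquad\theta\varepsilon^{-2}=mw,\tag{5}$$
the first of which is $d\le d^*$. In $\lceil\lambda\varepsilon^{-2}\rceil$ trials, the expected number of successes is $\mu\ge\lambda mw/2\ge8\lambda m$. By the Chernoff bound, fewer than $m$ successes occur with probability at most $e^{-\mu/8}\le e^{-\lambda}$. Thus $\mathbb P(n^*>3\lambda\varepsilon^{-2})\le1/T$. Lemma 4(ii) completes the proof, since $b\log(eT)=O(a\Lambda)$. ∎

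### 4.4 THE REDUCTION

*Proof of Theorem 2.* A stored loss is inspected only when it is passed to $A$, and it is passed at most once. Which stored loss is passed next depends only on values passed earlier, the fixed delays and internal randomness. Losses are independent across rounds and arms, so $A$ receives feedback with the same law as in an undelayed run. It makes at most $T$ requests. Step 1 therefore contributes at most $fR_T^A$.

Let $k=\lfloor\sigma_{\max}/f\rfloor$. We claim that no refill is played once every element of $S$ has had $k$ refills whose feedback has arrived. Consider a check in step 2 and an arm $i\in N_G(j)$. Suppose that $n$ requests of $A$ so far, including the current one, observe $i$. Then $n-1$ losses have left the queue of $i$. At most $k$ of these requests have all their $f$ rounds pending, so they have delivered at least $n-k$ losses. The refills have delivered at least $k$ more. The queue is nonempty, which proves the claim.

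Let $U$ be the number of refills, counted in order of arrival, needed for every element of $S$ to appear $k$ times. Just before any refill, fewer than $U$ refills have arrived and at most $\sigma_{\max}$ are pending. The total number of refills is thus at most $U+\sigma_{\max}$.

With constant delays and cyclic refills, feedback arrives in order, so $U=k|S|$. Each term of the cyclic sequence is uniform on $S$. The refills cost at most $(k|S|+\sigma_{\max})\Delta_S$.

With independent refills, the identity of a refill affects no decision before its feedback arrives, and it does not affect the delay. It may therefore be drawn at arrival, so the identities are i.i.d. uniform in order of arrival. Applying the coupon collector bound $k$ times gives $\mathbb EU\le k|S|\log(e|S|)$. Each refill has conditional expected gap $\Delta_S$, and the bound follows. ∎

### 4.5 THE TRADE-OFF

*Proof of Corollary 3.* For achievability, apply Theorem 2 with cyclic refills, a maximal independent set, and $f=\lfloor L\rfloor\ge L/2$.

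Conversely, let $(L,\Gamma)$ be achievable. Take $a=\alpha-1$, $w=\max\{16,\lceil6L/c\rceil\}$ and $T=(wr)^2$. Since $\Lambda=O(\log^2(awr))$, we can choose a multiple $r\ge16$ of $a$ with $Ca\Lambda\le r$. Theorem 1(ii) at delay zero gives a BoBW algorithm $A$ with $R_T^A\le3r$ on $\mathcal F$. At delay $d^*$, Theorem 1(i) and $\Delta_{\max}\le1$ give
$$cwr\le3Lr+\Gamma w^2r/a.$$
Since $3L\le cw/2$, we obtain $\Gamma\ge ca/(2w)=\Omega(\alpha/L)$. ∎

The values of $K$, $T$ and $d$ in this proof can be taken polynomial in $\alpha$ and $L$.

## 5 FULLY MULTIPLICATIVE DELAYS

In Theorem 1, reading a pointer takes many rounds, so short delays cost little. In the following examples a pointer can be read in at most logarithmically many rounds.

**Proposition 6.** *For all integers $r\ge w\ge16$, there are a graph with $K=\mathrm{poly}(r)$ and a family $\mathcal F$ with $H_G(\Delta)=\Theta(wr)$ of each of the following kinds.*

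*(a) The graph is directed with $\alpha=(r+1)w$. The instances are product Bernoulli, with means in $[1/8,3/4]$ and $\Delta_{\min}=1/w$.*

*(b) The graph consists of two cliques joined by a perfect matching, so $\alpha=2$. The instances have dependent coordinates.*

*In both cases, for $T\ge(wr)^2$ and constant delay $d$, every algorithm has $\max_{\mathcal F}R_T=\Omega(\min\{(d+1)r,\ wr\})$. For $d\le w$, some BoBW algorithm has $\max_{\mathcal F}R_T=O((d+\Lambda)r)$.*

Appendix B gives the proof. Up to logarithmic factors, interleaving is optimal on these families for $d\le w$, and $\mathsf B$ is optimal for $w\le d\le wr$.

The undelayed algorithm of Theorem 1 identifies the optimal arm from side observations, at a cost below $1/\Delta_{\min}$. Part (a) needs no such shortcut. There the algorithm repeatedly follows the best arm of the clique it has just examined, and then pays the full cost of comparing means. Part (b), with $r=w=d$, shows that no reduction can extend Theorem 2 to dependent coordinates.

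## 6 RELATED WORK

**Delayed feedback.** Algorithm 2 builds on the queue method of Joulani et al. (2013). Mandel et al. (2015) extend that method to allow other actions while the base algorithm waits. Our changes are the shared queues, the refills from a dominating set, and the repetition parameter. Additive delay terms without a factor of the number of arms or the dimension are known for multi-armed and linear bandits with loss-independent delays (Schlisselberg et al., 2025; 2026).

**Feedback graphs.** Buccapatnam et al. (2014) explore through dominating sets, and Lykouris et al. (2020) obtain bounds in terms of $H_G(\Delta)$. Wu et al. (2015) give asymptotically instance-optimal regret for Gaussian losses. Marinov et al. (2022) show that finite-time regret can exceed the asymptotic rate by a factor polynomial in $K$. Their obstacle is present without delays, whereas in our examples the whole increase is caused by the delay.

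**Limited adaptivity.** The closest lower bound is Proposition 4 of Anonymous (2027). It keeps the learning term $H_G(\Delta)\Lambda$ and rules out the average gap as the delay coefficient, by a factor $\Omega(\log\log T)$. Our bound concerns smaller learning terms, applies even to the coefficient $\Delta_{\max}$, and is polynomial in $\alpha$. In batched bandits and collaborative best-arm identification, logarithmically many stages suffice up to logarithmic factors (Gao et al., 2019; Tao et al., 2019). Our examples require polynomially many.

## 7 CONCLUSION

The additive delay term of Anonymous (2027) does not survive when its learning term is replaced by the regret of an arbitrary undelayed BoBW algorithm. For product instances on undirected graphs, the worst-case trade-off is $L\Gamma=\Theta(\alpha)$ for $1\le L\le\alpha$.

Our BoBW algorithms know the horizon and are designed for the hard families, although they satisfy (2) on all inputs. The general reduction has only a stochastic guarantee. We do not exclude additive bounds with learning terms between $R_T^A$ and $H_G(\Delta)$. In particular, we leave open whether a polynomial separation holds on undirected graphs when $1/\Delta_{\min}$ is added to the learning term.

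## A PROOF OF LEMMA 4

Let $\mathcal H_s$ contain all random draws and loss vectors through round $s$, whether or not their feedback has arrived. Given $\mathcal H_{s-1}$, the variable $X_{s,i}$ has the same mean as $\mathbf 1\{\xi_s=0\}(\ell_{s,u_s}-\ell_{s,i})$. Moreover $X_{s,i}\le1$, $q_t\le1/2$, and
$$\sum_{t\le T}q_t\le\min\{b\log(eT),\ 2\sqrt{bT}\}.\tag{6}$$

**Part (i).** Let $\tau$ be the first index $s$ at which the test inequalities fail, or the last round if there is none. It is a bounded stopping time for $(\mathcal H_s)$, and $\mathsf B$ takes over in round $\tau+d+1$ if that round exists. By optional stopping, the expected regret against arm $i$ through round $\tau$ is at most $\sum_tq_t+\mathbb EZ_{\tau,i}$. The test holds at $\tau-1$, so
$$Z_{\tau,i}\le1+4\sqrt{\lambda n_{\tau,i}}\quad(i\in V),\qquad Z_{\tau,i}\le1+b/8\quad(i\notin V).\tag{7}$$

For adversarial losses, (7) and $Z_{\tau,i}\le T$ give $Z_{\tau,i}\le1+\sqrt{bT}$. With (6), the regret through $\tau$ is $O(\sqrt{\alpha T\lambda})$. The next $d$ rounds cost at most $\min\{d,T\}\le\sqrt{dT}$.

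For stochastic losses, take $i=i^*$. By (1) and (6), the probes cost $O(H_G(\Delta)\Lambda)$. If $i^*\notin V$, then (7) gives the same bound for $\mathbb EZ_{\tau,i^*}$. If $i^*\in V$, we use a self-bounding argument as in Zimmert & Seldin (2021). Put
$$z=\mathbb EZ_{\tau,i^*}=\mathbb E\sum_{s\le\tau}\mathbf 1\{\xi_s=0\}\Delta_{u_s}\ge\Delta_{\min}\mathbb En_{\tau,i^*}.$$
Jensen's inequality and (7) give $z\le1+4\sqrt{\lambda z/\Delta_{\min}}$. Hence $z\le2+16\lambda/\Delta_{\min}=O(H_G(\Delta)\lambda)$. The next $d$ rounds cost at most $\Delta_{\max}d$.

Conditional on the history at the switch, $\mathsf B$ faces a fixed sequence or fresh i.i.d. losses. Adding its guarantee proves (i).

**Part (ii).** Analyze the run with the test disabled. It agrees with the actual run unless a test inequality fails.

For $i\notin V$, the conditional mean of $X_{s,i}$ is at most $-(1-q_s)/4\le-1/8$. Its conditional second moment is at most $1+a/q_s\le2a/q_s$. Fix $t$ and let $\eta=q_t/(32a)$. For $s\le t$ we have $q_s\ge q_t$, and $e^x\le1+x+x^2$ for $x\le1$ gives
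$$\mathbb E[e^{\eta X_{s,i}}\mid\mathcal H_{s-1}]\le\exp(-\eta/8+2a\eta^2/q_t)=e^{-\eta/16}.$$
Therefore $\mathbb P(Z_{t,i}>b/8)\le e^{-\eta(2b+t)/16}=e^{-\lambda}$.

For $i\in V$, only the rounds counted by $n_{t,i}$ contribute to $Z_{t,i}$. Their increments lie in $[-1,1]$. The conditional mean is at most zero if $i\ne i^*$, and equals $\varepsilon$ if $i=i^*$. By the Azuma–Hoeffding inequality, the centered sum of the first $n$ such increments exceeds $\sqrt{2\lambda n}$ with probability at most $e^{-\lambda}$. When $n\le3\lambda\varepsilon^{-2}$, the drift $\varepsilon n$ is at most $\sqrt{3\lambda n}$, and $\sqrt2+\sqrt3<4$.

By a union bound, a test fails with probability at most $KTe^{-\lambda}+1/T\le2/T$. This event adds at most 2 to the regret. Without the test, the proposals cost $\varepsilon\,\mathbb En^*$, and (6) bounds the cost of the probes. ∎

## B PROOF OF PROPOSITION 6

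Write $M=\min\{(d+1)r,\ wr\}$. Pointers and the path $x_0,\dots,x_m$ are as in Section 3.1.

### B.1 THE DIRECTED EXAMPLE

**Construction.** Let $m=r$ and $\varepsilon=1/w$. There are $(r+1)w$ *rooms* $(k,u)$, with $0\le k\le m$ and $u\in[w]$. Each room contains one arm, called a *door*, for every room including itself. A door observes all arms in its own room and in the room it leads to. Two arms in one room form a 2-cycle, and the doors that lead to their own rooms are pairwise nonadjacent. Thus $\alpha=(r+1)w$.

In the reference distribution $\nu_\pi^0$, the door from $(k-1,u)$ to $(k,\pi_k(u))$ has mean $1/2$, and all other doors have mean $3/4$. An instance of $\mathcal F$ chooses $\kappa\in[m]$ and changes only the *target* room $(\kappa-1,x_{\kappa-1})$. One arm of the target has mean $1/4-\varepsilon$, and the others have mean $1/4$. All gaps outside the target are at least $\varepsilon+1/4$, so $\alpha-1\le H_G(\Delta)\le4\alpha+w$.

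**Lower bound.** Draw $\pi$ and $\kappa$ uniformly and independently, and let $n=\lceil M/64\rceil$. A run on $\nu^0_\pi$ can be simulated by requesting the pointer $(k,u)$ whenever room $(k-1,u)$ is observed. The first $n$ rounds use at most $2n$ requests in $\lceil n/(d+1)\rceil$ batches. This run is independent of $\kappa$. By Lemma 5(i), it plays an action observing the target with probability at most
$$\frac1r\Big(1+\frac n{d+1}+\frac{8n}{w}\Big)\le\frac{5}{2r}+\frac9{64}<\frac12.$$
The actual run can be coupled to agree with it up to the first such action. With probability at least $1/2$, all $n$ actions therefore have gap at least $1/4$. The average regret is at least $n/8\ge M/512$.

**Upper bound.** Let $d\le w$ and $n_0=\lceil32\lambda\rceil$. Start in room $(0,1)$. Play an arm of the current room for $n_0+d$ rounds, and compute the empirical means of the room from the first $n_0$. Stop if one of them is below $3/8$ or if $r$ rooms have been visited. Otherwise move through the door with the smallest empirical mean.

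After stopping, run Algorithm 1 with $V$ the current room. The sets $W_h$ are the other rooms, and the probes are the doors from $V$ to them. Propose a fixed arm until the feedback of $n_1=\lceil2\lambda\varepsilon^{-2}\rceil$ non-probe rounds has arrived. From then on, propose the arm of $V$ with the smallest empirical mean in those rounds.

On any losses, the walk lasts at most $r(n_0+d)\le4\alpha\lambda$ rounds. This cost fits within both bounds in (2), by (1) and $\min\{T,4\alpha\lambda\}\le2\sqrt{\alpha T\lambda}$. By Lemma 4(i), the algorithm is BoBW.

On $\mathcal F$, Hoeffding's inequality shows that all estimates of the walk have error below $1/8$, except with probability $2Ke^{-\lambda}\le1/T$. On that event the walk stops in the target. The empirical best arm is then $i^*$, except with probability $Ke^{-n_1\varepsilon^2/2}\le1/T$. When it is, $n^*\le n_1+d\le3\lambda\varepsilon^{-2}$. Every probe has gap at most $\varepsilon$, so Lemma 4(ii) gives
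$$R_T\le r(n_0+d)+3\lambda w+\varepsilon b\log(eT)+O(1)=O((d+\Lambda)r).\qquad∎$$

### B.2 THE EXAMPLE WITH DEPENDENT COORDINATES

**Construction.** Let $m=wr^2$ and $\varepsilon=1/(wr)$. The nodes $(k,u)$, for $0\le k\le m$ and $u\in[w]$, form a clique $V$. Each node is matched to a *partner*, and the partners form a second clique $W_1$.

In every round, independently for each node, draw $J$ uniformly from $[w]$ and an independent bit $E$. The bit has mean $1/2-2\varepsilon$ for the node $(m,x_m)$ and mean $1/2$ otherwise. The losses of the node $(k,u)$ and of its partner are, respectively,
$$\frac E2+\frac J{4w}\qquad\text{and}\qquad\frac34+\frac{(J+\pi_{k+1}(u))\bmod w}{4w},$$
where $\pi_{m+1}$ is the identity. Suboptimal nodes have gap $\varepsilon$, and partners have gap at least $\varepsilon+1/4$. Hence $wr\le H_G(\Delta)\le wr+4$.

The two losses of a matched pair determine its pointer. The losses within either clique have a law that does not involve the pointer values, apart from the biased bit of $(m,x_m)$. Every action observes exactly one complete pair.

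**Lower bound.** Let $n=\lfloor M/(128\varepsilon)\rfloor$. Then $\varepsilon n\ge M/256$, $\varepsilon^2n\le1/128$ and $n\le m(d+1)/128$. Making the biased bit fair changes the law of $n$ rounds by at most $\sqrt{8\varepsilon^2n}\le1/4$ in total variation. The resulting run can be simulated with at most one request per round. Since $mw=\varepsilon^{-2}$, Lemma 5(ii) gives, for uniform $\pi$ and every $t\le n$,
$$\mathbb P(I_t=i^*)\le\frac14+\frac2w+\frac n{m(d+1)}+4\varepsilon^2n<\frac12.$$
The average regret is at least $\varepsilon n/2\ge M/512$.

**Upper bound.** Use Algorithm 1 with $a=1$ and any partner as the probe. Use the staged proposal rule of Section 3.2, reading each pointer from one play of its node. For $d\le w$, the relations (5) hold with $\theta=1$. The argument of Section 4.3 gives a BoBW algorithm with
$$R_T\le\varepsilon m(d+2)+O(\Lambda)=r(d+2)+O(\Lambda).\qquad∎$$
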